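# The optimal rate of posterior convergence when the prior does not know the null space

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite-dimensional linear inverse problem with a nontrivial null space and white normal noise of level $\sigma$, suitable normal priors are known to make the posterior converge to the minimum norm solution at the rate $(\sigma^2\log(1/\sigma))^{1/3}$ in the Ky Fan metric. We ask whether any other prior does better. We admit all probability measures which may depend on $\sigma$, on the nonzero exact data and on the singular values of the matrix, but not on its orientation. We show that an isotropic normal prior is asymptotically minimax in this class, with the exact constant, and that the orientations for which a family of priors does better form a null set. Over all orientations, the order cannot be improved even if the posterior may concentrate at any solution whatever. For noise with tail exponent $q\ge1$, the optimal rate of convergence to the minimum norm solution is $(\sigma^q\log(1/\sigma))^{1/(q+1)}$.

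## 1 Introduction

Consider the linear inverse problem

$$y=Ax \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has a nontrivial null space $\mathcal N(A)$ and $y\neq0$ belongs to the range of $A$. The minimum norm solution is $x^\dagger=A^\dagger y$. It has the source representation

$$x^\dagger=A^TAw,\qquad w\in\mathcal N(A)^\perp,\qquad \tau:=\|w\|.$$

If $y$ is observed with white normal noise of level $\sigma$, applying $A^\dagger$ to the data recovers $x^\dagger$ at the rate $\sigma\sqrt{\log(1/\sigma)}$ in the Ky Fan metric.

Hofinger and Pikkarainen [8] posed the corresponding question for the whole posterior distribution. They regarded it as a random element of the space of measures with the Prokhorov metric. For the prior $\mathcal N(0,\gamma^2I)$ with a suitable $\gamma=\gamma(\sigma)$, they bounded its Ky Fan distance from $\delta_{x^\dagger}$ by a multiple of $(\sigma^2\log(1/\sigma))^{1/3}$ [8, theorem 15]. The slower rate is caused by the null space. There the posterior equals the prior, so $\gamma$ must tend to zero, and this creates a bias in the observed directions.

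A prior supported on $\mathcal N(A)^\perp$ avoids the conflict, but it has to be built from $A$. The prior $\mathcal N(0,\gamma^2I)$ works whatever the null space is. One may suspect that some other prior with this advantage, perhaps a discrete or highly irregular one, converges faster.

The analysis of normal priors was continued in [9] and in [11], where order optimal rates and growing dimension are studied. Bochkina and Green [3] and Bochkina [2] treated general smooth likelihoods and priors. For rank-deficient problems the upper bound in [2] is again of the order $(\sigma^2\log(1/\sigma))^{1/3}$. The exponent $2/3$ is also the saturation exponent of Tikhonov regularization [5]. Saturation for normal priors, and its removal by data-dependent centring, is studied in [1].

Lower bounds for particular priors go back to Castillo [4]. The closest result for arbitrary priors is due to Hoffmann, Rousseau and Schmidt-Hieber [7]. In a fixed identifiable normal model, their bound says that the worst-case expected posterior mass outside a Euclidean ball of radius $\varepsilon\gg\sigma$ is at least $\exp(-C\varepsilon^2/\sigma^2)$. This is compatible with the rate $\sigma\sqrt{\log(1/\sigma)}$. As far as we know, no lower bound of the order $\sigma^{2/3}$ for arbitrary priors has been given.

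In this work, one prior has to serve the matrices $AQ$ for different orthogonal $Q$. Comparing the resulting posteriors, as [7] compares different true parameters, we obtain a tail bound with $\varepsilon^3$ in place of $\varepsilon^2$. It follows that the best possible error is asymptotically

$$\varphi(\sigma):=12^{1/6}\left(\tau\sigma^2\log\frac1\sigma\right)^{1/3}, \tag{2}$$

and that a normal prior attains it. The statement holds in the two classical forms of Hájek [6] and Le Cam [10]: as a local minimax theorem (theorem 8), and for almost every single $Q$ (theorem 9). We then show that the worst-case order over all $Q$ persists when the limit may be any solution (theorem 12), and that the exponent is determined by the tail of the noise (theorem 13).

## 2 Bayesian approach with an arbitrary prior

In this section, we describe the model and formulate the question. The matrix $A$ and the exact data $y$ are fixed as in section 1. We write $\lambda$ for the smallest positive singular value of $A$ and $B(x,\varepsilon)$ for a closed ball.

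The measurement is $Y=y+E$, where $E$ has the distribution $\mathcal N(0,\sigma^2I)$. For $Q$ in the orthogonal group $O(n)$, the problem $AQx=y$ has the minimum norm solution $Q^Tx^\dagger$. Its singular values and its source norm $\tau$ do not depend on $Q$. We call $Q$ the *orientation*.

A *prior* is any Borel probability measure $\pi$ on $\mathbb R^n$. The posterior for the orientation $Q$ and the data $z$ is

$$\mu_Q^z(\mathrm dx)=\frac1{Z_Q(z)}\exp\left(-\frac{\|AQx-z\|^2}{2\sigma^2}\right)\pi(\mathrm dx), \tag{3}$$

where $Z_Q(z)$ is the normalizing constant. The orientation is thus known when the posterior is computed. Only the prior must be chosen without it.

Let $\rho_{\rm P}$ be the Prokhorov metric. For a probability measure $\mu$ we have [8, proposition 5]

$$\rho_{\rm P}(\mu,\delta_x)=\inf\{\varepsilon>0:\mu(B(x,\varepsilon)^c)<\varepsilon\}. \tag{4}$$

The Ky Fan distance between random measures is

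$$\rho_{\rm K}(\mu_1,\mu_2)=\inf\{\varepsilon>0:\mathbb P(\rho_{\rm P}(\mu_1,\mu_2)>\varepsilon)<\varepsilon\}.$$

**Definition 1.** *The* error *and the* error with free limit *of the prior $\pi$ at the orientation $Q$ are*

$$e_\sigma(\pi,Q):=\rho_{\rm K}(\mu_Q^Y,\delta_{Q^Tx^\dagger}),\qquad \tilde e_\sigma(\pi,Q):=\inf_{x:\,AQx=y}\rho_{\rm K}(\mu_Q^Y,\delta_x).$$

Our question is "*How small can these errors be made by a prior that does not depend on $Q$?*" The prior may depend on $\sigma$, $A$ and $y$.

**Remark 2.** It is essential that $Q$ varies. The only solution of $AQx=y$ with norm $\|x^\dagger\|$ is $Q^Tx^\dagger$. Hence, for finitely many orientations $Q_1,\dots,Q_k$, the uniform prior on the points $Q_j^Tx^\dagger$ makes all the errors $e_\sigma(\pi,Q_j)$ exponentially small in $1/\sigma^2$.

## 3 The Ky Fan metric and rotations of the null space

We first collect some elementary properties of the errors. The image of $\pi$ under a map $Q$ is denoted by $Q_*\pi$.

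**Lemma 3.**

*(i) If $\rho_{\rm K}(\mu_Q^Y,\delta_x)<\varepsilon$, then*
$$\mathbb P\left(\mu_Q^Y(B(x,\varepsilon)^c)>\varepsilon\right)\le\varepsilon .$$
*Conversely, this inequality implies $\rho_{\rm K}(\mu_Q^Y,\delta_x)\le\varepsilon$.*

*(ii) For $R,Q\in O(n)$ we have $e_\sigma(\pi,RQ)=e_\sigma(Q_*\pi,R)$, and likewise for $\tilde e_\sigma$.*

*(iii) The function $(Q,x)\mapsto\rho_{\rm K}(\mu_Q^Y,\delta_x)$ is continuous.*

*Proof.* Item (i) follows from (4) and the definition of $\rho_{\rm K}$. Item (ii) is the change of variables $x\mapsto Qx$ in (3). By dominated convergence, $Q\mapsto\mu_Q^z$ is continuous in total variation for every $z$. Pointwise convergence implies convergence in probability, so (iii) follows from the triangle inequality. □

The lower bounds use rotations in one particular plane. Fix a unit vector $v\in\mathcal N(A)$. Let $a$ be the unit vector in $\mathcal N(A)^\perp$ for which $A^TAa$ is a positive multiple of $w$. Then

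$$r:=\langle a,x^\dagger\rangle=\langle A^TAa,w\rangle=\tau\|A^TAa\|>0. \tag{5}$$

For $x=sa+tv+x_\perp$ with $x_\perp$ orthogonal to $a$ and $v$, define

$$R_\theta x:=s_\theta a+t_\theta v+x_\perp,\qquad s_\theta:=s\cos\theta+t\sin\theta,\qquad t_\theta:=-s\sin\theta+t\cos\theta.$$

Thus $s_\theta'=t_\theta$ and $t_\theta'=-s_\theta$. With $b_\theta:=\|R_\theta x-x^\dagger-t_\theta v\|$ we have

$$\|x-R_\theta^Tx^\dagger\|^2=b_\theta^2+t_\theta^2,\qquad |b_\theta-b_{\theta'}|\le|s_\theta-s_{\theta'}|. \tag{6}$$

Given data $z$, put

$$f_x(\theta):=\tfrac12\|AR_\theta x-z\|^2,\qquad d_\theta:=\langle Aa,z-AR_\theta x\rangle.$$

Since $AR_\theta x=s_\theta Aa+Ax_\perp$,

$$f_x'(\theta)=-t_\theta d_\theta,\qquad f_x''(\theta)=s_\theta d_\theta+t_\theta^2\|Aa\|^2. \tag{7}$$

Moreover, $d_\theta=\langle A^TAa,x^\dagger-R_\theta x\rangle+\langle Aa,z-y\rangle$ and $A^TAa$ is orthogonal to $v$. Hence (5) gives

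$$|d_\theta|\le\frac r\tau\,b_\theta+\|A\|\,\|z-y\|. \tag{8}$$

Informally, these formulae say the following. As $\theta$ varies, the minimum norm solution moves with speed $r$. A point with $b_\theta=\beta\varepsilon$ leaves the $\varepsilon$-ball around it after a displacement of about $\varepsilon\sqrt{1-\beta^2}$. Meanwhile its misfit $f_x$ grows by at most about $\beta(1-\beta^2)\varepsilon^3/(2\tau)$, and

$$\max_{0\le\beta\le1}\tfrac12\beta(1-\beta^2)=\frac1{3\sqrt3}. \tag{9}$$

The next lemma makes this precise, with a small quadratic penalty that keeps the angle in a bounded window. The proof is given in appendix A.

**Lemma 4.** *For every $\eta>0$ there exist $h,\kappa,\varepsilon_0>0$ and $N\in\mathbb N$, depending only on $\eta$, $A$ and $y$, with the following property. Let $0<\varepsilon<\varepsilon_0$ and $\|z-y\|\le\kappa\varepsilon$, and put*

$$\theta_j:=\frac{jh\varepsilon}r,\qquad B_j:=B(R_{\theta_j}^Tx^\dagger,\varepsilon),\qquad G_x(u):=\frac\tau{\varepsilon^3}f_x\left(\frac{\varepsilon u}r\right)+\frac h2u^2.$$

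*Then for every $x\in\mathbb R^n$ there is an integer $j$ with $|j|\le N$ such that $x\notin B_j$ and*

$$G_x(jh)\le\min_{|k|\le N}G_x(kh)+\frac{1+\eta}{3\sqrt3}.$$

## 4 Optimal convergence rates

As in [8], we begin with an estimate for fixed data and then pass to the Ky Fan metric.

**Proposition 5.** *In the situation of lemma 4, every prior $\pi$ and every $\sigma>0$ satisfy*

$$\max_{|j|\le N}\mu^z_{R_{\theta_j}}(B_j^c)\ \ge\ \frac1{2N+1}\exp\left(-\frac{(1+\eta)\,\varepsilon^3}{3\sqrt3\,\tau\sigma^2}\right). \tag{10}$$

*Proof.* Let $\Lambda:=\varepsilon^3/(\tau\sigma^2)$ and let $\delta$ be the right hand side of (10). By lemma 4, for every $x$,

$$\sum_{|j|\le N}\mathbf 1_{B_j^c}(x)\,e^{-\Lambda G_x(jh)}\ \ge\ \delta\sum_{|j|\le N}e^{-\Lambda G_x(jh)}.$$

The function $x\mapsto e^{-\Lambda G_x(jh)}$ is the likelihood for the orientation $R_{\theta_j}$ multiplied by a positive constant. Put $W_j:=\int e^{-\Lambda G_x(jh)}\pi(\mathrm dx)>0$. Integration with respect to $\pi$ yields

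$$\sum_{|j|\le N}W_j\,\mu^z_{R_{\theta_j}}(B_j^c)\ge\delta\sum_{|j|\le N}W_j,$$

which implies (10). □

The number of orientations in (10) does not depend on $\varepsilon$. Therefore their exceptional events can be discarded simultaneously. Note that (2) is equivalent to

$$\frac{\varphi(\sigma)^3}{3\sqrt3\,\tau\sigma^2}=\frac23\log\frac1\sigma. \tag{11}$$

**Proposition 6.** *Let $0<c<1$. There exist $N\in\mathbb N$, $\sigma_0>0$ and angles $\theta_j=\theta_j(\sigma)$, $|j|\le N$, which tend to zero as $\sigma\to0$, such that*

$$\max_{|j|\le N}e_\sigma(\pi,R_{\theta_j}Q)\ge c\,\varphi(\sigma)$$

*for all $\sigma<\sigma_0$, all priors $\pi$ and all $Q\in O(n)$.*

*Proof.* By lemma 3 (ii) we may take $Q=I$. Choose $\eta>0$ with $(1+\eta)c^3<1$ and use lemma 4 with $\varepsilon=c\varphi(\sigma)$.

Suppose that all $2N+1$ errors are less than $\varepsilon$. Since $\varepsilon/\sigma\to\infty$, we have $(2N+1)\varepsilon+\mathbb P(\|E\|>\kappa\varepsilon)<1$ for small $\sigma$. By lemma 3 (i) there is then a point $z$ with $\|z-y\|\le\kappa\varepsilon$ for which the left hand side of (10) is at most $\varepsilon$. By (10) and (11),

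$$(2N+1)\,\varepsilon\ge\sigma^{\frac23(1+\eta)c^3}.$$

Since $\varepsilon=\sigma^{2/3+o(1)}$, this fails for all $\sigma$ below a threshold that does not depend on $\pi$. □

The matching upper bound sharpens [8, theorem 15]. The constant is gained because the bias and the main part of the posterior spread are orthogonal.

**Proposition 7.** *Let $\pi_\sigma^*:=\mathcal N(0,\gamma^2I)$ with*

$$\gamma^2=\frac{\sqrt3\,\tau\sigma^2}{\varphi(\sigma)}=\left(\frac{3\tau^2\sigma^4}{2\log(1/\sigma)}\right)^{1/3}. \tag{12}$$

*Then $e_\sigma(\pi_\sigma^*,Q)$ does not depend on $Q$ and is at most $(1+o(1))\varphi(\sigma)$.*

*Proof.* The first claim follows from lemma 3 (ii), so let $Q=I$. Write $\varphi=\varphi(\sigma)$ and $\alpha=\sigma^2/\gamma^2$, so that $\alpha\tau=\varphi/\sqrt3$. The posterior is normal with mean $\bar x=(A^TA+\alpha I)^{-1}A^TY$ and covariance $\sigma^2(A^TA+\alpha I)^{-1}$. The vector

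$$\bar x-x^\dagger=-\alpha(A^TA+\alpha I)^{-1}A^TAw+(A^TA+\alpha I)^{-1}A^TE$$

belongs to $\mathcal N(A)^\perp$ and has norm at most $\varphi/\sqrt3+\|E\|/\lambda$. A draw from the posterior is $\bar x+\xi_1+\xi_0$. Here $\xi_1$ is centred normal in $\mathcal N(A)^\perp$ with covariance at most $\sigma^2\lambda^{-2}I$, and $\xi_0/\gamma$ is standard normal in $\mathcal N(A)$.

Fix $c>1$. Each of $\|E\|/\lambda$ and $\|\xi_1\|$ exceeds $(c-1)\varphi/4$ with probability $o(\varphi)$. If neither does, the component of the error in $\mathcal N(A)^\perp$ has norm at most $c\varphi/\sqrt3$. By (11) and (12), with $k=\dim\mathcal N(A)$,

$$\mathbb P\left(\|\xi_0\|^2>\tfrac23c^2\varphi^2\right)=\mathbb P\left(\chi_k^2>\tfrac43c^2\log\tfrac1\sigma\right)=\sigma^{\frac23c^2+o(1)}=o(\varphi).$$

Thus, outside an event of probability $o(\varphi)$, the posterior mass of $B(x^\dagger,c\varphi)^c$ is $o(\varphi)$. Lemma 3 (i) gives $e_\sigma(\pi_\sigma^*,I)\le c\varphi$ for small $\sigma$. □

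The next two theorems answer the question of section 2 for the minimum norm solution.

**Theorem 8.** *For every nonempty open set $U\subset O(n)$,*

$$\lim_{\sigma\to0}\ \frac{\inf_\pi\sup_{Q\in U}e_\sigma(\pi,Q)}{(\sigma^2\log(1/\sigma))^{1/3}}=12^{1/6}\,\|w\|^{1/3},$$

*where the infimum is taken over all priors. The normal priors of proposition 7 attain this limit.*

*Proof.* Fix $Q\in U$ and $c<1$. For small $\sigma$, the orientations $R_{\theta_j}Q$ of proposition 6 belong to $U$. This gives the lower bound, and proposition 7 gives the upper bound. □

**Theorem 9.** *Let $(\pi_\sigma)_{\sigma>0}$ be any family of priors. Then*

$$\limsup_{\sigma\to0}\frac{e_\sigma(\pi_\sigma,Q)}{\varphi(\sigma)}\ge1 \tag{13}$$

*for all $Q\in O(n)$ outside a meagre set of Haar measure zero.*

*Proof.* The exceptional set is the union, over integers $k\ge2$, of the sets

$$F_k:=\{Q:\ e_\sigma(\pi_\sigma,Q)\le(1-1/k)\varphi(\sigma)\ \text{ for all }\sigma<1/k\}.$$

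They are closed by lemma 3 (iii). Apply proposition 6 with $1-1/k<c<1$. For small $\sigma$, every $Q\in F_k$ has an index $j$ with $R_{\theta_j}Q\notin F_k$. Hence the Haar measure $\nu$ satisfies

$$\nu(F_k)\le\sum_{|j|\le N}\nu\left(F_k\setminus R_{\theta_j}^TF_k\right).$$

The right hand side tends to zero with $\sigma$, because translation is continuous in $L^1(\nu)$. So $F_k$ is a closed null set, and therefore nowhere dense. □

**Remark 10.** The exceptional set can be dense. To see this, take a dense sequence $(Q_j)$ in remark 2 and let $k$ increase sufficiently slowly as $\sigma\to0$.

On the other hand, let $m<n$, and fix $y\ne0$ and the family $(\pi_\sigma)$. Lebesgue measure on $\mathbb R^{m\times n}$ is invariant under $A\mapsto AQ$, and the error is continuous on the matrices of rank $m$. By Fubini's theorem, (13) holds with $Q=I$ for Lebesgue almost every $A$, where $\tau$ is computed from $A$.

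The exponent $2/3$ is not an artefact of the Ky Fan metric. It also bounds contraction rates in their usual sense.

**Corollary 11.** *Let $U\subset O(n)$ be nonempty and open. Suppose that priors $\pi_\sigma$ and radii $\varepsilon_\sigma$ satisfy*

$$\sup_{Q\in U}\mathbb E\,\mu_Q^Y\left(B(Q^Tx^\dagger,\varepsilon_\sigma)^c\right)\to0\quad\text{as }\sigma\to0.$$

*Then $\varepsilon_\sigma/\sigma^{2/3}\to\infty$.*

*Proof.* After a change of variables we may assume $I\in U$. Suppose $\varepsilon_\sigma\le\varepsilon:=C\sigma^{2/3}$ along a sequence $\sigma\to0$. With $\eta=1$, the right hand side of (10) is a positive constant, and $\mathbb P(\|E\|\le\kappa\varepsilon)\to1$. Hence the sum of the $2N+1$ expectations $\mathbb E\,\mu^Y_{R_{\theta_j}}(B_j^c)$ does not tend to zero, which is a contradiction. □

It could still be that the minimum norm solution is simply a bad target, and locally this is so. For $Q$ near $I$, the matrix $AQ$ maps $\mathcal N(A)^\perp$ bijectively onto the range of $A$. A standard normal prior on $\mathcal N(A)^\perp$ therefore gives $\tilde e_\sigma=\mathcal O(\sigma\sqrt{\log(1/\sigma)})$ near $I$. The following theorem shows that nothing of this kind is possible on the whole group, even though the selected solution may depend on $\sigma$ and $Q$ in any way. The proof is given in appendix B.

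**Theorem 12.** *There exist $c,\sigma_0>0$, depending only on $A$ and $y$, such that*

$$\sup_{Q\in O(n)}\tilde e_\sigma(\pi,Q)\ge c\,\varphi(\sigma)$$

*for all priors $\pi$ and all $\sigma<\sigma_0$.*

Since $\tilde e_\sigma\le e_\sigma$, this order is attained by the priors of proposition 7.

Finally, we change the noise. Let $q\ge1$ and let $E$ have a density proportional to $\exp(-\|e\|^q/(q\sigma^q))$. We use the corresponding likelihood in (3). Lemma 3 remains valid with the same proof.

**Theorem 13.** *For this noise, put $\varphi_q(\sigma):=(\sigma^q\log(1/\sigma))^{1/(q+1)}$. There exist $c,C>0$, depending only on $A$, $y$ and $q$, such that for every nonempty open $U\subset O(n)$ and all sufficiently small $\sigma$,*

$$c\,\varphi_q(\sigma)\le\inf_\pi\sup_{Q\in U}e_\sigma(\pi,Q)\le C\,\varphi_q(\sigma).$$

*The upper bound is attained by an isotropic normal prior. Moreover, every family of priors satisfies $\limsup_{\sigma\to0}e_\sigma(\pi_\sigma,Q)/\varphi_q(\sigma)\ge c$ for almost every $Q$.*

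*Proof.* For the lower bounds, let $\varepsilon=c\varphi_q(\sigma)$ and $\theta=3\varepsilon/r$. We show that for small $c$ and $\sigma$, no prior has both $e_\sigma(\pi,I)<\varepsilon$ and $e_\sigma(\pi,R_\theta)<\varepsilon$. The arguments of theorems 8 and 9 then apply with these two rotations.

Suppose that both inequalities hold. The balls $B_0=B(x^\dagger,\varepsilon)$ and $B_1=B(R_\theta^Tx^\dagger,\varepsilon)$ are disjoint, since their centres are at distance $2r\sin(\theta/2)>2\varepsilon$. By lemma 3 (i) there is $z$ with $\|z-y\|\le\varepsilon$ such that $\mu_0:=\mu_I^z$ and $\mu_1:=\mu_{R_\theta}^z$ satisfy $\mu_i(B_i^c)\le\varepsilon$.

For $x\in B_0\cup B_1$, the residuals $Ax-z$ and $AR_\theta x-z$ are $\mathcal O(\varepsilon)$. Their difference is $(s_\theta-s_0)Aa=\mathcal O(\varepsilon^2)$. Hence the two log-likelihoods differ on $B_0\cup B_1$ by at most $C_1\varepsilon^{q+1}/\sigma^q$, with $C_1$ independent of $c$ and $\pi$. The normalizing constants cancel in the estimate

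$$\varepsilon^2\ge\mu_0(B_1)\mu_1(B_0)\ge\mu_0(B_0)\mu_1(B_1)\,e^{-2C_1\varepsilon^{q+1}/\sigma^q}\ge\tfrac14\sigma^{2C_1c^{q+1}}.$$

If $C_1c^{q+1}<q/(q+1)$, this is false for small $\sigma$.

For the upper bound, let $\varepsilon=\varphi_q(\sigma)$ and $\pi=\mathcal N(0,\gamma^2I)$ with

$$\gamma^2=4q\|Aw\|\,\sigma^q\varepsilon^{1-q}=\frac{4q\|Aw\|\,\varepsilon^2}{\log(1/\sigma)}.$$

It suffices to treat $Q=I$. Since $\mathbb P(\|E\|>\varepsilon)=o(\varepsilon)$, we may consider data with $\|z-y\|\le\varepsilon$. The posterior density is proportional to $e^{-\Phi}$, where

$$\Phi(x)=\frac{\|Ax-z\|^q}{q\sigma^q}+\frac{\|x\|^2}{2\gamma^2}.$$

Its mode $\hat x$ lies in $\mathcal N(A)^\perp$. Put $\varrho=\|A\hat x-z\|$. Then

$$\tfrac12\left(\|x^\dagger\|^2-\|\hat x\|^2\right)\le\langle x^\dagger,x^\dagger-\hat x\rangle=\langle Aw,y-A\hat x\rangle\le\|Aw\|(\varrho+\varepsilon).$$

Together with $\Phi(\hat x)\le\Phi(x^\dagger)$, this gives $\varrho^q-\varepsilon^q\le\varepsilon^{q-1}(\varrho+\varepsilon)/4$. If $\varrho\ge2\varepsilon$, the left side would be at least $\frac12\varrho\varepsilon^{q-1}$ and the right side at most $\frac38\varrho\varepsilon^{q-1}$. Hence $\varrho<2\varepsilon$ and $\|\hat x-x^\dagger\|\le3\varepsilon/\lambda$.

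The function $\Phi(x)-\|x-\hat x\|^2/(2\gamma^2)$ is convex and minimal at $\hat x$, so it is nondecreasing on rays from $\hat x$. In polar coordinates this shows that $\|x-\hat x\|$ is stochastically smaller under the posterior than $\gamma\chi_n$. The posterior mass outside $B(\hat x,2\gamma\sqrt{\log(1/\sigma)})$ is thus at most $\sigma^{2+o(1)}$. The radius of this ball is a constant multiple of $\varepsilon$, and lemma 3 (i) completes the proof. □

## 5 Conclusions

For a matrix with a null space, the rate obtained in [8] is the best one that Bayes' formula allows when the prior is chosen independently of the orientation. The isotropic normal prior is optimal down to the constant. The order survives a free choice of the limiting solution, and it responds to the tail of the noise: for $q=1$ it is only $(\sigma\log(1/\sigma))^{1/2}$. A faster uniform rate requires the prior to use the orientation of the matrix or the noisy data.

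We have not determined the exact constant in theorem 12, nor in theorem 13 for $q\neq2$. The optimal variance (12) depends on $\tau$, and we do not know whether one family of priors can attain the constant of theorem 8 for all $y$ simultaneously. All results concern a fixed finite dimension.

## A Proof of lemma 4

By (9) and uniform continuity, we can choose $0<h\le1/4$ such that

$$\tfrac12(\beta+3h)\left(\sqrt{1-\beta^2}+2h\right)^2\le\frac{1+\eta}{3\sqrt3}\qquad\text{for all }\beta\in[0,1]. \tag{14}$$

Choose $N$ with $Nh\ge3+2/h$, and put $\kappa=hr/(\tau\|A\|)$. The constants in the $\mathcal O$-terms below depend only on $A$ and $y$, and $\varepsilon_0$ is taken small in terms of these constants and $h$.

Fix $x$ and write $G=G_x$. Let $k$ minimize $G(kh)$ over $|k|\le N$. If $x\notin B_k$, we take $j=k$. So assume $x\in B_k$, and put

$$\beta:=b_{\theta_k}/\varepsilon\in[0,1],\qquad \ell:=\sqrt{1-\beta^2},\qquad \bar u:=kh+t_{\theta_k}/\varepsilon.$$

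By (6), $|\bar u-kh|\le\ell$. We also have $|s_{\theta_k}-r|\le\varepsilon$. For $\theta=\varepsilon u/r$ with $|u-kh|\le3$, the definition of the rotation and (6) give

$$s_\theta=s_{\theta_k}+\mathcal O(\varepsilon^2),\qquad t_\theta=\varepsilon(\bar u-u)+\mathcal O(\varepsilon^2),\qquad b_\theta=\varepsilon\beta+\mathcal O(\varepsilon^2). \tag{15}$$

Let $u_-$ and $u_+$ be the integer multiples of $h$ with

$$\ell+h\le\bar u-u_-<\ell+2h,\qquad \ell+h\le u_+-\bar u<\ell+2h.$$

Then $u_-<kh<u_+$ and $u_+-u_-<3$. At both $u=u_\pm$, (6) and (15) yield

$$\varepsilon^{-2}\|x-R_\theta^Tx^\dagger\|^2\ge\beta^2+(\ell+h)^2-\mathcal O(\varepsilon)\ge1+h^2-\mathcal O(\varepsilon)>1.$$

So $x$ lies outside the balls that correspond to $u_-$ and $u_+$.

On $[u_-,u_+]$, inequality (8) and the choice of $\kappa$ give $|d_\theta|\le(r\varepsilon/\tau)(\beta+h+\mathcal O(\varepsilon))$. By (7) and (15), on this interval,

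$$|G'(u)-hu|\le(1+2h)(1+h)+\mathcal O(\varepsilon)\le2, \tag{16}$$

$$G''(u)\le\beta+2h+\mathcal O(\varepsilon)\le\beta+3h. \tag{17}$$

We distinguish three cases.

(i) Both $u_\pm$ belong to $[-Nh,Nh]$. By (17), the function $G(u)+\frac12(\beta+3h)(u-u_-)(u_+-u)$ is concave on $[u_-,u_+]$. Its value at $kh$ is at least the smaller of its endpoint values. Hence

$$\min\{G(u_-),G(u_+)\}\le G(kh)+\tfrac12(\beta+3h)(\ell+2h)^2.$$

By (14), one of $j=u_\pm/h$ has the required properties.

(ii) $u_+>Nh$. Then $u_->Nh-3\ge2/h$, so $G'\ge0$ on $[u_-,u_+]$ by (16). Hence $G(u_-)\le G(kh)$. Since $0<u_-<kh\le Nh$, we can take $j=u_-/h$.

(iii) $u_-<-Nh$. By the symmetric argument, we can take $j=u_+/h$. □

## B Proof of theorem 12

We first reduce to a one-dimensional null space. Let $H=\mathcal N(A)^\perp\oplus\mathbb Rv$, and consider only rotations $Q$ that fix $H^\perp$ pointwise. Then $AQx$ depends only on the orthogonal projection of $x$ onto $H$. This projection maps the posterior to the posterior of the projected prior, maps solutions to solutions, and does not increase the distance (4). We may therefore assume $\mathcal N(A)=\mathbb Rv$. Note that $n\ge2$.

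Let $\varepsilon=2c\varphi(\sigma)$ and suppose that $\tilde e_\sigma(\pi,Q)<\varepsilon/2$ for all $Q\in SO(n)$. We derive a contradiction for small $c$ and $\sigma$. Below, $C$ denotes constants that depend only on $A$ and $y$, and the required smallness of $\sigma$ does not depend on $\pi$.

*Step 1: a continuous selection.* The solutions of $AQx=y$ are the points $Q^T(x^\dagger+tv)$, $t\in\mathbb R$. Let $U_t$ be the set of $Q\in SO(n)$ for which $\mu_Q^Y$ is at Ky Fan distance less than $\varepsilon/2$ from the point measure at $Q^T(x^\dagger+tv)$. These sets are open by lemma 3 (iii), and they cover $SO(n)$. If $U_t$ and $U_{t'}$ intersect, then $|t-t'|<\varepsilon$ by the triangle inequality.

Take a partition of unity $(\psi_i)$ subordinate to a finite subcover $(U_{t_i})$, and put $T=\sum_i\psi_it_i$. Then $T$ is continuous, and $T(Q)$ is within $\varepsilon/2$ of some $t_i$ with $Q\in U_{t_i}$. Hence

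$$\rho_{\rm K}(\mu_Q^Y,\delta_{x^*(Q)})<\varepsilon,\qquad x^*(Q):=Q^T(x^\dagger+T(Q)v), \tag{18}$$

for all $Q\in SO(n)$. Put $\Theta:=(3\|x^\dagger\|\varepsilon)^{1/2}$.

*Step 2: $|T|<\Theta$ somewhere.* Suppose that $|T|\ge\Theta$ everywhere. Since $SO(n)$ is connected, $T$ has constant sign. Moreover, $\|x^*(Q)\|\ge\|x^\dagger\|+\varepsilon$, so all the balls $B(x^*(Q),\varepsilon)$ lie in $S:=\{x:\|x\|\ge\|x^\dagger\|\}$. By (18) they have positive prior mass. Thus

$$p:=\sup_{x\in S}\pi(B(x,\sigma))>0.$$

Choose $x_1\in S$ with $\pi(B(x_1,\sigma))\ge p/2$. Since $SO(n)$ acts transitively on spheres, there is $Q\in SO(n)$ with $Qx_1=x^\dagger+tv$, where $t$ is zero or has the sign opposite to that of $T$. Then $\|x_1-x^*(Q)\|\ge\Theta>\varepsilon+\sigma$. So $B(x_1,\sigma)$ is disjoint from $B^*:=B(x^*(Q),\varepsilon)$.

The probability $\mathbb P(\|E\|\le\sigma)$ is a positive constant. By lemma 3 (i) there is therefore $z$ with $\|z-y\|\le\sigma$ and $\mu_Q^z(B^*)\ge1-\varepsilon$. For this $z$,

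$$Z_Q(z)\,\mu_Q^z(B(x_1,\sigma))\ge\tfrac p2\,e^{-(\|A\|+1)^2/2}.$$

To bound the mass of $B^*$, divide $\mathbb R^n$ into cubes of diameter $\sigma$. Every cube that meets $B^*$ has prior mass at most $p$. The part of $B^*$ whose distance from the line of solutions lies in $[k\sigma,(k+1)\sigma)$ meets at most $C(k+1)^{n-1}\varepsilon/\sigma$ cubes. On that part, $\|AQx-z\|\ge(\lambda k-1)\sigma$. Summing over $k\ge0$ gives

$$Z_Q(z)\,\mu_Q^z(B^*)\le Cp\,\varepsilon/\sigma.$$

Since $\mu_Q^z(B(x_1,\sigma))\le2\varepsilon\,\mu_Q^z(B^*)$, we obtain $\sigma\le C\varepsilon^2$. This is false for small $\sigma$, because $\varepsilon^2=\sigma^{4/3+o(1)}$.

*Step 3: an arc on which the selection moves.* By step 2 and a change of variables as in lemma 3 (ii), we may assume $|T(I)|<\Theta$. Write $T(\theta):=T(R_\theta)$, which is continuous and periodic, and put $\zeta(\theta):=T(\theta)+r\theta$.

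If $\min T(\theta)\ge-2\Theta$, let $\theta_0$ be a minimizer. Otherwise, let $\theta_0$ be the largest negative number with $T(\theta_0)=-2\Theta$. In this second case $T\ge T(\theta_0)$ on $[\theta_0,0]$ and $\zeta(0)>\zeta(\theta_0)+\Theta$. In both cases, let $\theta^*$ be the first point after $\theta_0$ at which $\zeta=\zeta(\theta_0)+\Theta$. On $J:=[\theta_0,\theta^*]$ we then have

$$T(\theta_0)\le T(\theta)\le T(\theta_0)+\Theta-r(\theta-\theta_0).$$

Hence $|T|\le2\Theta$ on $J$, and the length of $J$ is at most $\Theta/r$.

Let $K=\lfloor\Theta/(3\varepsilon)\rfloor$. For $1\le i\le K$, let $\theta_i$ be the first point of $J$ at which $\zeta=\zeta(\theta_0)+3i\varepsilon$. Put

$$\Delta_i:=\theta_{i+1}-\theta_i>0,\qquad x_i^*:=x^*(R_{\theta_i}),\qquad B_i:=B(x_i^*,\varepsilon).$$

The $v$-component of $R_{\theta_i}(x_{i+1}^*-x_i^*)$ is

$$r\sin\Delta_i+T(\theta_{i+1})\cos\Delta_i-T(\theta_i)=3\varepsilon+\mathcal O(\Theta^3)>2\varepsilon.$$

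So $B_i$ and $B_{i+1}$ are disjoint.

*Step 4: comparison along the arc.* We have $(K+1)\varepsilon\to0$ and $\mathbb P(\|E\|>\varepsilon)\to0$. By (18) there is a single $z$ with $\|z-y\|\le\varepsilon$ such that the posteriors $\mu_i:=\mu^z_{R_{\theta_i}}$ satisfy $\mu_i(B_i^c)\le\varepsilon$ for all $0\le i\le K$. Denote their normalizing constants by $Z_i$.

For $x\in B_i$ and $\theta\in J$ we have $|s_\theta|\le C$ and $|t_\theta|\le C\varepsilon^{1/2}$. Integrating $s_\theta'=t_\theta$ and using (6) gives $b_\theta\le C\varepsilon$. By (7) and (8),

$$|f_x'(\theta)|\le C\varepsilon^{3/2},\qquad |f_x''(\theta)|\le C\varepsilon.$$

Let $g_i$ be the mean of $f_x'(\theta_i)$ under $\mu_i$ conditioned on $B_i$, so that $|g_i|\le C\varepsilon^{3/2}$. For $j=i\pm1$, Taylor's formula and Jensen's inequality yield

$$\begin{aligned}\varepsilon\ge\mu_j(B_i)&=\frac{Z_i}{Z_j}\int_{B_i}\exp\left(-\frac{f_x(\theta_j)-f_x(\theta_i)}{\sigma^2}\right)\mu_i(\mathrm dx)\\&\ge\frac{Z_i}{2Z_j}\exp\left(-\frac{g_i(\theta_j-\theta_i)+C\varepsilon(\theta_j-\theta_i)^2}{\sigma^2}\right).\end{aligned}$$

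Multiply the inequalities for the pairs $(i,i+1)$ and $(i+1,i)$. The normalizing constants cancel, and we obtain

$$\frac{2\sigma^2}{\Delta_i}\log\frac1{2\varepsilon}\le g_i-g_{i+1}+C\varepsilon\Delta_i.$$

We sum over $0\le i<K$. The terms $g_i$ telescope and $\sum_i\Delta_i\le\Theta/r$, so the sum of the right hand sides is at most $C\varepsilon^{3/2}$. By the Cauchy–Schwarz inequality,

$$\sum_{i=0}^{K-1}\frac1{\Delta_i}\ge\frac{rK^2}\Theta\ge\frac{\varepsilon^{-3/2}}C.$$

Consequently,

$$\sigma^2\log\frac1{2\varepsilon}\le C\varepsilon^3\le Cc^3\sigma^2\log\frac1\sigma.$$

Since $\log(1/(2\varepsilon))=(\frac23+o(1))\log(1/\sigma)$, this is a contradiction once $Cc^3<2/3$ and $\sigma$ is small. □
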